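# Cross-Validation after Defactoring: A Sharp Threshold for Post-Screening Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FPS² method of Uematsu and Tanaka (2026) removes estimated factor exposures from returns, screens assets by the Lasso, and refits by least squares. Its theory uses a prescribed penalty, whereas its implementation cross-validates the refit. We determine when the guarantee survives this tuning. We assume Gaussian returns, $N/T\to\infty$, $\log N=T^{o(1)}$, $T^{o(1)}$ well-separated relevant assets, independent homoskedastic residuals for the other assets, a fixed number $k\ge3$ of folds, and a fine penalty grid. Let $\theta_x$ and $\theta_u$ be the squared Sharpe ratios of the factors and the residual returns. If $\theta_x\log(N/T)/(1+\theta_u)$ stays below an explicit constant, the method recovers the relevant assets exactly. If it stays above, as it does for every fixed nonzero factor premium, the method selects order $T$ irrelevant assets, about $0.88T$ with ten folds. The loss in squared Sharpe ratio then rises from roughly $1/T$ to an explicit multiple of $1/\log(N/T)$. Estimating the loadings from the training folds alone only changes the constants. Defactoring each validation fold separately removes the failure.

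Keywords: Large Portfolio Selection, Cross-Validation, Factor Investing, Post-Lasso OLS, Kac–Rice Formula

## 1 Introduction

The mean–variance rule of Markowitz (1952) cannot be applied to sample moments when the number of assets $N$ exceeds the number of periods $T$. Uematsu and Tanaka (2026), henceforth UT, address this with *post-screening portfolio selection with factors* (FPS²). The method subtracts estimated factor exposures from returns, a step called defactoring. It then screens assets by a Lasso regression of a constant on what remains, and combines the screened assets with the factors by OLS.

At a prescribed penalty and without defactoring, UT's Corollary 1 gives a Sharpe ratio error of order $\log N/T$ when the sparsity is bounded. Their Theorem 4 shows that defactoring changes the bound on the Lasso scores only by a constant factor. In their numerical work, however, the penalty is chosen by cross-validating the OLS refit.

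Can the guarantee be extended to the penalty that is actually used? We show that the answer depends on the factor premium, and we locate the boundary exactly.

### 1.1 Spurious alphas: How defactoring misleads cross-validation

The error in an estimated loading, multiplied by the mean factor return, acts as an alpha. This spurious alpha is the same at every date, so it appears in both the training and the validation data.

For one asset it is of order $T^{-1/2}$. A portfolio of order $T$ selected assets, however, accumulates these alphas into a gain proportional to the factors' squared Sharpe ratio. Its noise is meanwhile diversified to a variance of order $1/\log(N/T)$. Once the gain exceeds this variance, cross-validation prefers the largest model it is allowed to fit.

### 1.2 Main contributions

All results hold under Conditions 1–3 of Section 4, which formalize the assumptions in the abstract.

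- **An exact loss formula below the noise level.** If the Lasso selects $\delta T$ assets, $0<\delta<1$, the refitted portfolio asymptotically loses $(1+\theta)(1+\delta)/\{2\delta\log(N/T)\}$ of the optimal squared Sharpe ratio $\theta$.
- **A sharp threshold for cross-validated FPS².** Below the threshold the method coincides with the oracle that knows the relevant assets. Above it the loss decays only logarithmically, even with two relevant assets.
- **A repair.** Estimating separate loadings on the validation fold gives exact recovery for every bounded premium.

### 1.3 Related works

Gibbons, Ross and Shanken (1989) show that estimating loadings inflates the variance of estimated alphas by one plus the factors' squared sample Sharpe ratio. We study the consequence of this extra error being shared across folds.

The closest work on tuning is Moscovich and Rosset (2022). They show that unsupervised preprocessing can bias cross-validation, and they recommend learning the transformation on the training set. Here the effect changes the rate of convergence, and that recommendation does not cure it. Belloni and Chernozhukov (2013) analyze post-Lasso OLS above the noise level. Meinshausen (2007), Feng and Yu (2019) and Chetverikov, Liao and Chernozhukov (2021) analyze cross-validation of the Lasso or its refits without such preprocessing.

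Wang, Donhauser and Yang (2022) prove that minimum-$\ell_1$ interpolation with isotropic Gaussian regressors has error asymptotic to the noise variance divided by $\log(N/T)$. Our loss formula is the counterpart for the OLS refit before interpolation, and it has the same form as $\delta\uparrow1$.

Our proof counts solutions of the Lasso optimality conditions by the Kac–Rice method (Azaïs and Wschebor, 2009), in the spirit of face counting for random polytopes (Donoho and Tanner, 2009). The resulting description resembles the state evolution of Bayati and Montanari (2012), which concerns bounded $N/T$. The count also describes the selected columns themselves, which is what the refit requires.

### 1.4 Organization

Section 2 reviews FPS² and Section 3 describes its tuning. Section 4 states the results and Section 5 concludes. The Supplementary Material contains the proofs.

## 2 Preliminaries

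### 2.1 The augmented portfolio

Excess returns follow $r_t=Ax_t+u_t$, where $x_t$ collects $K$ investable factors and is uncorrelated with $u_t$. Their means and covariance matrices are $\mu_x,\Sigma_x$ and $\mu_u,\Sigma_u$. Put
$$\theta_x=\mu_x'\Sigma_x^{-1}\mu_x,\qquad \theta_u=\mu_u'\Sigma_u^{-1}\mu_u,\qquad \theta=\theta_x+\theta_u .$$
By UT's Proposition 2, $\theta$ is the largest squared Sharpe ratio available from the assets and factors. It is attained by the return $\mu_u'\Sigma_u^{-1}u_t+\mu_x'\Sigma_x^{-1}x_t$. We define $\mathrm{Loss}(w)=\theta-\mathrm{SR}(w)^2$, where SR is the population Sharpe ratio.

The population regression of $1$ on $u_t$ has mean squared error $\sigma^2=1/(1+\theta_u)$ and coefficient $\beta=\sigma^2\Sigma_u^{-1}\mu_u$.

### 2.2 FPS² at a given penalty

Let $R,X,U$ be the data matrices and $\iota$ the $T$-vector of ones. For a set $F$ of dates, let $D_F$ be the coordinate projection onto $F$. Let $\tilde X_F$ equal $X$ demeaned over $F$ and zero elsewhere, and put $B_F=(\tilde X_F'\tilde X_F)^{-1}\tilde X_F'$.

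For defactored data $\hat U$, the Lasso on a set of dates $J$ minimizes
$$|J|^{-1}\|D_J(\iota-\hat Ub)\|_2^2+2\lambda\|b\|_1 .$$
Let $\hat{\mathcal S}(\lambda)$ be its support when $J=[T]$ and $\hat U=(I-XB_{[T]})R$. The FPS² portfolio $\hat w(\lambda)$ is a positive multiple of the OLS coefficient of $\iota$ on $(R_{\hat{\mathcal S}(\lambda)},X)$. We use the exact constant response, without UT's optional numerical perturbation.

## 3 Methodology

**Procedure 1 (cross-validated FPS²).**

*Step 1.* Split the dates into $k$ equal folds. For each fold, let $J$ be its complement and form $\hat U=PR$ by one of the following schemes.

- Pooled: $P=I-XB_{[T]}$.
- Nested: $P=I-XB_J$.
- Separate: $P=I-D_JXB_J-D_{J^c}XB_{J^c}$.

*Step 2.* For each $\lambda$ in a grid $\mathcal G$, run the Lasso on $J$ and refit $\iota$ on the selected columns of $\hat U$ by OLS on $J$. Record the mean squared residual on $J^c$.

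*Step 3.* Call $\lambda$ admissible if no training Lasso selects more than $T(k-2)/k$ assets. Let $\lambda^*$ be any admissible minimizer of the average validation error.

*Step 4.* Return $\hat{\mathcal S}(\lambda^*)$ and $\hat w(\lambda^*)$.

Steps 2 and 3, including the cap, are the tuning rule in UT's Sections 5.2 and 5.4. The pooled scheme applies that rule to the residuals of their Procedure 2. The nested scheme follows the usual advice to learn the preprocessing on the training set. The separate scheme is the proposed repair.

## 4 Statistical Theory

Limits are taken as $T\to\infty$. The letters $c,C$ denote positive constants.

**Condition 1.** (a) The pairs $(x_t,u_t)$ are i.i.d. Gaussian, $x_t$ is independent of $u_t$, $K$ is fixed, $\Sigma_x$ is positive definite, and $\theta_x\le C$. (b) For a set $\mathcal S$ of $s$ assets, $u_{t,\mathcal S^c}\sim\mathcal N(0,I)$ independently of $u_{t,\mathcal S}$. (c) We have $\lambda_{\min}(\Sigma_u)\ge c$, $\max_j(\Sigma_u)_{jj}\le C$, $c\le\theta_u\le C$, and $\min_{j\in\mathcal S}|\beta_j|\ge T^{-1/2+c}$.

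**Condition 2.** $N/T\to\infty$ and $s+\log N=T^{o(1)}$.

**Condition 3.** The number $k\ge3$ is fixed and divides $T$. The grid is nonrandom and has at most $T$ points, and the ratios of consecutive points tend to one uniformly. Its smallest point is $T^{-1/2}$. Its largest point $\bar\lambda$ satisfies
$$2\sqrt{(1+\theta_x)\log N/T}\le\bar\lambda\le T^{-1/2+o(1)}.$$

The loadings $A$ are unrestricted, and the relevant assets may carry weak factors. UT's simulation designs have the block structure in Condition 1(b), up to scale and with larger $s$. An example meeting both our Condition 1 and UT's Conditions 1–3 has $s=2$, $\mu_u=(1,1,0,\dots,0)'$ and $\Sigma_u=\mathrm{diag}(2,1,\dots,1)$.

The results depend on
$$\nu=\frac{\theta_x}{1+\theta_u},\qquad L=\log\frac NT .$$

### 4.1 Screening below the noise level

For $m>0$ and $\omega\ge1$, let $\delta_{m,\omega}(\lambda)$ be the solution $\delta\in[0,1)$ of
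$$1+\frac{\omega\delta}{1-\delta}=\max\Big\{1,\ \frac\sigma\lambda\sqrt{\frac{2\omega L}{m}}\Big\}.\tag{4.1}$$

**Theorem 1 (size and loss at a given penalty).** *Suppose Conditions 1–3 hold, and write $\delta(\lambda)=\delta_{T,1+\nu}(\lambda)$. With probability tending to one, $\mathcal S\subseteq\hat{\mathcal S}(\lambda)$ for all $\lambda\in\mathcal G$, with equality at $\bar\lambda$. Uniformly on $\mathcal G$, $|\hat{\mathcal S}(\lambda)|/T=\delta(\lambda)+o_p(1)$. Uniformly over grid points with $\delta(\lambda)$ in a fixed compact subset of $(0,1)$,*
$$\mathrm{Loss}(\hat w(\lambda))=(1+o_p(1))\,\frac{1+\delta(\lambda)}{2\delta(\lambda)}\cdot\frac{1+\theta}{L}.$$

Thus the prescribed penalty $\bar\lambda$ works for every bounded premium, in agreement with UT. Once order $T$ irrelevant assets have entered, admitting more of them *reduces* the loss. This is why cross-validation, when it fails, runs all the way to the cap.

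### 4.2 The threshold for the factor premium

Define the following constants.

| Scheme | Threshold $c_k$ | $\omega$ |
|---|---|---|
| Pooled | $\dfrac{k(2k-3)}{4(k-1)(k-2)}$ | $1+\dfrac{k-1}{k}\nu$ |
| Nested | $\dfrac{2k-3}{2(k-2)}$ | $1+\nu$ |

Also put
$$\gamma_*=\frac1{1+\nu}\left[\{1+(k-2)\omega\}\sqrt{\frac{(k-1)(1+\nu)}{k\omega}}-1\right],\qquad \delta_*=\frac{\gamma_*}{1+\gamma_*}.\tag{4.2}$$
The bracket is at least $2\sqrt{2/3}-1>0$, so $\delta_*$ is bounded away from zero and one.

**Theorem 2 (sharp threshold).** *Suppose Conditions 1–3 hold and Procedure 1 uses the pooled or the nested scheme.*

*(a) If $\limsup\nu L<c_k$, then $\mathbb P\{\hat{\mathcal S}(\lambda^*)=\mathcal S\}\to1$, and $\mathrm{Loss}(\hat w(\lambda^*))=O_p(T^{-1+\eta})$ for every $\eta>0$.*

*(b) If $\liminf\nu L>c_k$, then*
$$\frac{|\hat{\mathcal S}(\lambda^*)|}{T}=\delta_*+o_p(1),\qquad \mathrm{Loss}(\hat w(\lambda^*))=(1+o_p(1))\,\frac{1+\delta_*}{2\delta_*}\cdot\frac{1+\theta}{L}.$$

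**Corollary 1 (ten folds).** *In Theorem 2, let $k=10$ and let $\theta_x$ be bounded away from zero. With probability tending to one, between $0.87T$ and $0.89T$ assets are selected, and the loss exceeds $(1+\theta)/\log(N/T)$.*

Hence no polynomial rate holds for the cross-validated method under UT's conditions.

The proof also identifies the minimal validation error in case (b). Under the nested scheme it is $1/(1+\theta)+O_p(1/L)$: the irrelevant assets rebuild the factor position that defactoring removed. Under the pooled scheme it is $\sigma^2/\omega^2+O_p(1/L)$. For a fixed nonzero premium, this is smaller than the population error of any portfolio.

**Remark 1.** For $k=10$ the thresholds are $85/144$ and $17/16$. UT's simulations have $\nu L<0.01$, so Theorem 2 does not conflict with their numerical findings. Our limits require $L\to\infty$, and the constants should not be read as finite-sample cutoffs.

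### 4.3 Justification of separate defactoring

**Theorem 3 (recovery for every bounded premium).** *Under Conditions 1–3, Procedure 1 with the separate scheme satisfies the conclusions of Theorem 2(a), with no restriction on $\nu L$.*

## 5 Conclusion

In the model studied here, defactoring is harmless at a prescribed penalty. Under pooled or nested cross-validation, it remains harmless only up to a squared factor Sharpe ratio of $c_k(1+\theta_u)/\log(N/T)$. One additional factor regression on each validation fold, combined with training-set loadings, removes this limit. We have not treated the boundary case $\nu L\to c_k$, correlated residuals among irrelevant assets, polynomially many relevant assets, or non-Gaussian returns.

---

# Supplementary Material

**Conventions.** A *split* is a training set $J$ with one of the three schemes, or the full sample $J=[T]$ with pooled defactoring. Since $PX=0$, we have $\hat U=PU$. A linear change of factors lets us assume $\Sigma_x=I$. Let $F=[T]$ under pooled defactoring and $F=J$ otherwise, and put
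$$\kappa=\nu|J|/|F|,\qquad \omega=1+\kappa,\qquad \Lambda=|J|\lambda .$$

All estimates hold with probability tending to one, simultaneously over splits and grid points. We write $a\prec b$, or $a=O_\prec(b)$, if $\|a\|\le T^\eta b$ holds in this sense for every fixed $\eta>0$. We write $a\approx b$ if $a-b\prec1$, and $a\sim b$ if $a=(1+o(1))b$. Unmarked norms are Euclidean or spectral. The standard normal density, in any dimension, is $\varphi$, and $\bar\Phi$ is the normal upper tail.

Fix $\eta_0\in(0,1/4)$ and $0<\delta_0<1/2<\delta_1<1$. Constants in $\asymp$ may depend on $\delta_1$, but not on $\delta_0$ or $\eta_0$.

**The reduced problem.** Let $Z=U_{\mathcal S^c}$ and $p=N-s$. Define
$$V=PU_{\mathcal S},\quad V^+=(V'D_JV)^{-1}V'D_J,\quad Q=D_J(I-VV^+),\quad M=P'QP,$$
$$\bar y=P'Q\iota,\qquad y=\bar y+\Lambda P'(V^+)'\operatorname{sgn}(\beta_{\mathcal S}).$$
These quantities are independent of $Z$, and $Q$ is an orthogonal projection.

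In the spirit of the witness construction of Wainwright (2009), replace the penalty on $\mathcal S$ by the linear function with signs $\operatorname{sgn}(\beta_{\mathcal S})$. Minimizing over those coordinates gives
$$\hat\beta_{\mathcal S}=V^+(\iota-PZb)-\Lambda(V'D_JV)^{-1}\operatorname{sgn}(\beta_{\mathcal S}),\tag{S.1}$$
and leaves
$$\min_{b\in\mathbb R^p}\ \tfrac12b'Z'MZb-y'Zb+\Lambda\|b\|_1.\tag{S.2}$$
Lemma 1 gives $\|Z'(y-\bar y)\|_\infty\prec1$, so this objective is at least $(\Lambda\|b\|_1-T)/2$. Minimizers therefore exist and satisfy $\|b\|_1\le T/\Lambda$.

Choose a minimizer $b$ with smallest support $\mathcal A$, and put $n=|\mathcal A|$ and $\delta=n/|J|$. Let $H$ consist of the columns $\operatorname{sgn}(b_j)Z_j$, $j\in\mathcal A$. The matrix $G=H'MH$ is nonsingular: otherwise one could move along a null vector, at constant objective, until a coordinate vanished.

Lemma 3 shows that the Lasso selects $\mathcal S\cup\mathcal A$. The OLS refit then has coefficient $\tilde b=G^{-1}H'\bar y$ on the signed irrelevant assets and $V^+(\iota-PH\tilde b)$ on $\mathcal S$.

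**Three subspaces.** Let $\mathcal E_0$ be the span of the columns of $D_J(\iota,X,U_{\mathcal S})$ and $D_{J^c}(\iota,X,U_{\mathcal S})$. Its dimension is $d=T^{o(1)}$. Let $\mathcal E_1$ and $\mathcal E_2$ consist of the vectors orthogonal to $\mathcal E_0$ and supported on $J$ and $J^c$, respectively. Subscripts $0,1,2$ on vectors and matrices denote components in these spaces.

Then $y,\bar y\in\mathcal E_0$, and $P$ is the identity on $\mathcal E_1\oplus\mathcal E_2$. The matrix $M$ preserves $\mathcal E_0$, is the identity on $\mathcal E_1$, and vanishes on $\mathcal E_2$. Put $m=\dim(\mathcal E_0\oplus\mathcal E_1)=|J|+O(d)$.

Finally, $\Delta$ denotes a fold's validation error minus that of the OLS fit on $\mathcal S$ alone.

## A Proofs of the Theoretical Results

### A.1 Proof of Theorem 1

The claims about $\hat{\mathcal S}(\lambda)$ follow from Lemma 3(a),(d).

For the loss, let $\tilde\beta$ and $\tilde\varepsilon$ be the OLS coefficient and residual of $\iota$ on $\hat U_{\hat{\mathcal S}}$. Put $\hat\sigma^2=\|\tilde\varepsilon\|^2/T=\iota'\tilde\varepsilon/T$. Write $\tilde X=\tilde X_{[T]}$ and $h_x=(\tilde X'\tilde X/T)^{-1}\bar x$, where $\bar x$ is the sample factor mean. Since $\tilde X'\hat U=0$, the vector
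$$(1+\hat\sigma^2\bar x'h_x)\iota-\hat U\tilde\beta-\hat\sigma^2Xh_x=\tilde\varepsilon-\hat\sigma^2\tilde Xh_x$$
is orthogonal to $\hat U_{\hat{\mathcal S}}$ and $X$. Hence the return of $\hat w$ on a fresh draw $(x,u)$ is a positive multiple of
$$\tilde\beta'u+(\hat\sigma^2h_x-B_{[T]}U\tilde\beta)'x.$$

Take $\rho$ from Lemma 4 and put $\vartheta=1-\nu\rho/\omega$. Lemmas 1 and 4(b) give, up to $O_\prec(T^{-1/2})$,
$$\tilde\beta_{\mathcal S}=\vartheta\beta_{\mathcal S},\qquad \hat\sigma^2=\frac{\|Q\iota\|^2-\bar y'H_0\tilde b}{T}=\sigma^2(1-\rho),\qquad B_{[T]}U\tilde\beta=-\frac{\rho\sigma^2}{\omega}\mu_x .$$
To that accuracy, the return is $\vartheta\sigma^2$ times the optimal return of Section 2.1, plus independent centered noise of variance $\|\tilde b\|^2$. Thus
$$\mathrm{SR}(\hat w)^2=\frac{\theta^2}{\theta+\|\tilde b\|^2/(\vartheta\sigma^2)^2}+O_\prec(T^{-1/2}).$$
By Lemma 4(c), $\rho\to1$, so $\vartheta\sigma^2\sim\sigma^2/\omega=1/(1+\theta)$. The formula for $\|\tilde b\|^2$ in that lemma finishes the proof. ∎

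If $\hat{\mathcal S}=\mathcal S$, the same calculation applies with $\rho=0$ and $\tilde b=0$. The loss is quadratic in the coefficient error at the optimum, so in that case
$$\mathrm{Loss}(\hat w)\prec T^{-1}.\tag{A.1}$$

### A.2 Proof of Theorem 2

Passing to subsequences, assume that $\nu$ converges and that $\nu L$ converges in $[0,\infty]$. The cap corresponds to the training fraction $\bar\delta=(k-2)/(k-1)$. Choose $\delta_1>\bar\delta$. We first bound $\Delta$ for one fold in three ranges, using the function $\Psi$ of Lemma 5.

*Range I: $n\le T^{\eta_0}$.* Lemma 5 gives $\Delta\prec T^{\eta_0-1}$.

*Range II: $T^{\eta_0}<n\le\delta_0|J|$.* In Lemma 4(b), $1+q\le C\delta_0L$ eventually. Therefore
$$\|\tilde b\|^2\ge a_0\rho/L,\qquad \|\tilde b\|^2\ge nT^{-1-o(1)},$$
where $a_0=c/\delta_0$ can be made arbitrarily large.

For both schemes, $\Psi$ decreases on $[0,1]$, $\Psi(\rho)\ge-2\nu\rho$, and $\Psi(1/2)-\Psi(1)\ge c\nu$. Lemma 5 now gives
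$$\Delta\ge\begin{cases}\|\tilde b\|^2/2,&\nu L\le a_0/8,\\ \Psi(1)+ca_0/L,&\nu L>a_0/8.\end{cases}\tag{A.2}$$
For the second line, use $\|\tilde b\|^2\ge a_0/(2L)$ when $\rho\ge1/2$, and $\Psi(\rho)\ge\Psi(1)+c\nu$ otherwise.

*Range III: $\delta_0\le\delta\le\delta_1$.* Lemma 4(c) gives $1-\rho\sim(1-\delta)^3/(2\omega\delta L)$. Expanding $\Psi$ at one,
$$L\Delta=\Xi(\delta)+o(1),\qquad \Xi(\delta)=L\Psi(1)+\frac{\sigma^2}{2\omega}\cdot\frac{1+\delta+\chi(1-\delta)^3}{\delta}.\tag{A.3}$$
Here $\chi=2\kappa/\omega^2$ for the pooled scheme and $\chi=0$ for the nested scheme. In both cases $\Xi'\le-c$.

If $\nu L\to\infty$, then $\Xi(\bar\delta)\to-\infty$. Otherwise $\nu\to0$, and
$$\frac{\Xi(\bar\delta)}{\sigma^2}=\frac{2k-3}{2(k-2)}-\nu L\times\begin{cases}2(k-1)/k&\text{(pooled)}\\1&\text{(nested)}\end{cases}\quad+o(1).$$
So eventually $\Xi(\bar\delta)\ge c$ in case (a), and $\Xi(\bar\delta)\le-c$ in case (b).

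*Proof of (a).* Choose $\delta_0$ so that the first line of (A.2) applies. At every admissible penalty, (A.2) and (A.3) give $\Delta\ge nT^{-1-o(1)}$ for each fold outside Range I.

By Lemma 3(a), every fold has $n=0$ and $\Delta=0$ at $\bar\lambda$. Hence the sum of the $k$ values of $\Delta$ at $\lambda^*$ is nonpositive. This forces $n\le T^{2\eta_0}$ in every fold. Lemmas 2(a) and 3(a),(b) then yield
$$(\lambda^*)^2\ge(2-o(1))(1-2\eta_0)\,\sigma^2\,\frac{k\omega}{k-1}\cdot\frac{\log N}{T}.$$
Now $k\omega/(k-1)\ge1+\nu+1/(k-1)$, and $\nu$ is bounded. For small $\eta_0$, the penalty $\lambda^*$ therefore exceeds $\sigma\sqrt{2(1+\nu)\log N/T}$ by a fixed factor. Lemma 3(a) for the full sample gives $\hat{\mathcal S}(\lambda^*)=\mathcal S$, and (A.1) bounds the loss.

*Proof of (b).* Write $\delta_{\rm tr}(\lambda)=\delta_{|J|,\omega}(\lambda)$. By Lemma 3(d), every fold has $\delta=\delta_{\rm tr}(\lambda)+o(1)$.

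Fix a small $\eta>0$. The grid contains a point with $\delta_{\rm tr}=\bar\delta-\eta+o(1)$. This point is admissible, and every fold there has
$$L\Delta=\Xi(\bar\delta-\eta)+o(1)\le-c/2.$$
At any point with $\delta_{\rm tr}\le\bar\delta-2\eta$, every fold has a strictly larger $\Delta$. In Range I this is immediate. In Range II it follows from (A.2) with $a_0$ large, and in Range III from $\Xi'\le-c$.

Admissibility gives $\delta_{\rm tr}(\lambda^*)\le\bar\delta+o(1)$. Since $\eta$ is arbitrary, $\delta_{\rm tr}(\lambda^*)\to\bar\delta$. By (4.1),
$$\lambda^*\sim\frac{\sigma}{1+(k-2)\omega}\sqrt{\frac{2k\omega L}{(k-1)T}}.$$
Substitution in (4.1) for the full sample gives $\delta(\lambda^*)=\delta_*+o(1)$. Theorem 1 is uniform in $\lambda$, so it completes the proof. ∎

### A.3 Proof of Corollary 1

Here $\nu L\to\infty$, so Theorem 2(b) applies. For $k=10$, the square root in (4.2) lies in $[\sqrt{0.9},1]$, and $1+0.9\nu\le\omega\le1+\nu$. Hence $6.8\le\gamma_*\le8$. This gives $0.871<\delta_*<0.889$ and $(1+\delta_*)/(2\delta_*)>1.06$. ∎

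### A.4 Proof of Theorem 3

For the separate scheme, $\Psi\ge0$. Lemmas 4 and 5 therefore give $\Delta\ge nT^{-1-o(1)}$ at every admissible penalty with $n>T^{\eta_0}$. The rest of the proof of Theorem 2(a) applies unchanged, with $\omega=1+\nu$. ∎

## B Lemmas and the Proofs

Put $\varepsilon=\iota-U_{\mathcal S}\beta_{\mathcal S}$ and $\xi=(X-\iota\mu_x')\mu_x$.

**Lemma 1.** *(a) The norms $\|P\|$, $\|VV^+\|$ and $\sqrt T\|V^+\|$ are $O(1)$. Moreover,*
$$y\approx\bar y,\qquad My\approx\omega y,\qquad \|y\|^2/|J|=\sigma^2\omega+O_\prec(T^{-1/2}).$$

*(b) Up to $O_\prec(T^{-1/2})$, we have $V^+\iota=\beta_{\mathcal S}$, $V^+Py=\kappa\beta_{\mathcal S}$ and $B_Fy=-\sigma^2\mu_x|J|/|F|$.*

*(c) We have $(I-VV^+)\iota\approx\varepsilon$. On the dates $J^c$,*
$$(I-VV^+)Py\approx\begin{cases}\kappa\varepsilon&\text{(pooled)},\\ \kappa\varepsilon+\sigma^2\xi&\text{(nested)},\\ -\kappa U_{\mathcal S}\beta_{\mathcal S}&\text{(separate)}.\end{cases}$$

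*Proof.* By Bernstein's inequality and $s\prec1$, the sample second-moment matrix of $(\iota,X,U_{\mathcal S})$ on each fold is within $O_\prec(T^{-1/2})$ of its expectation. Each entry of $\varepsilon$ has mean and second moment $\sigma^2$, and is orthogonal in $L^2$ to the corresponding entries of $U_{\mathcal S}$ and $\xi$. Each entry of $\xi$ has mean zero and variance $\theta_x$.

These facts give the norm bounds, $V\approx U_{\mathcal S}$, the claim for $V^+\iota$, and $(I-VV^+)\iota\approx\varepsilon$. Also $\|y-\bar y\|\le C\Lambda\sqrt{s/T}\prec1$.

Put $\alpha=|J|/|F|$. Since $X'D_J\varepsilon=|J|\sigma^2\mu_x+O_\prec(\sqrt T)$,
$$y\approx D_J\varepsilon-\alpha\sigma^2D_F\xi .$$
This gives the claims for $\|y\|^2$ and $B_Fy$. Using $X\mu_x=\theta_x\iota+\xi$, we obtain
$$Py\approx D_J\varepsilon+\kappa\iota+\alpha\sigma^2D_{F^c}\xi$$
for the pooled and nested schemes, and $Py\approx D_J(\varepsilon+\kappa\iota)$ for the separate scheme.

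In all cases $D_JPy\approx D_J(\varepsilon+\kappa\iota)$. The claim for $V^+Py$ follows, and then (c). Finally $QPy\approx\omega Q\iota$, so $My\approx\omega y$. ∎

In Lemmas 2–4 we discard the $\mathcal E_2$ component of $Z$, which affects neither $b$ nor $\tilde b$. Let $\mathbf 1$ be the $n$-vector of ones. For $n\ge1$, define
$$\ell=\|b\|,\quad e=|b_{\mathcal A}|/\ell,\quad f=He,\quad v=y-\ell Mf,\quad \tau=\|v\|,\quad \hat v=v/\tau,\quad t=\Lambda/\tau.$$
The optimality conditions for (S.2) are $H'\hat v=t\mathbf 1$ and $|Z_j'\hat v|\le t$ for $j\notin\mathcal A$. Define $\gamma,\zeta>0$ by
$$\frac{\gamma\tau}{\ell}=t\mathbf 1'e+\zeta,\qquad \zeta=\frac{m\ell}{(1+\gamma)\tau}.\tag{B.1}$$
The solution is unique by monotonicity in $\gamma$. Put
$$z=\zeta e,\qquad g=f-\gamma v/\ell=(I+\gamma M)f-\gamma y/\ell.$$
Let $\varphi_t(a)=\varphi(t+a)/\bar\Phi(t)$, a probability density on $a>0$.

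The next lemma says that $z$ behaves like a sample from $\varphi_t$, that $g$ behaves like a standard Gaussian vector, and that the rest of $H$ behaves like Gaussian noise.

**Lemma 2.** *Whenever $n\ge1$, the following hold.*

*(a) $t\prec1$, $\ n-2p\bar\Phi(t)\prec\sqrt n$, and $\ n/m-\gamma/(1+\gamma)\prec T^{-1/2}$.*

*(b) $\sum_jz_j^i-n\int_0^\infty a^i\varphi_t(a)\,da\prec\sqrt n$ for $i=1,2$.*

*(c) $g_0\prec1$ and $\|g\|^2-m\prec\sqrt T$.*

*(d) Given $(e,f)$, let $\mathbb Q$ be the law of*
$$t\hat v\mathbf 1'+(I-\hat v\hat v')(ge'+\Gamma E'),\tag{B.2}$$
*where $E$ is an orthonormal basis of $e^\perp$ and $\Gamma$ is an $m\times(n-1)$ standard Gaussian matrix. Fix $\eta>0$ and, for each $(e,f)$, a set of $\mathbb Q$-probability at most $\exp(-T^\eta)$. With probability tending to one, $H$ lies outside the set attached to its own $(e,f)$.*

*Proof.* Condition on $(X,U_{\mathcal S})$, on the event that $\|M\|\le C$ and $\|y\|\asymp\sqrt T$.

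*Step 1: localization.* We may assume $\max_j\|Z_j\|\le2\sqrt T$. Together with $\|b\|_1\le T/\Lambda$, this bounds $\ell$, $\|f\|$ and $\tau$ by powers of $T$. It also gives $\tau\ge\Lambda/(2\sqrt T)$.

Since $\|Z'v\|_\infty=\Lambda$, we have $|\|Z'y\|_\infty-\Lambda|\le CT^{3/2}\ell$. The maximum of $p$ independent absolute standard normals has density at most $\varphi(a)/\bar\Phi(a)\le a+1$. Hence $\mathbb P(0<\ell<T^{-C})\le T^{-2}$ for large $C$.

Using (B.1), we may therefore restrict attention to
$$t,\gamma,\ell,\zeta\in[T^{-C},T^C],\qquad \|f\|\le T^C.\tag{B.3}$$

*Step 2: counting solutions.* Fix a support of size $n$ and its signs. The map
$$\Upsilon(b)=H'(y-MHb)-\Lambda\mathbf 1$$
is affine on $\mathbb R^n$, with derivative $-G$. Let $\mathsf h(H,b)$ be continuous with compact support in $\{G\text{ nonsingular},\,b>0,\,v\ne0\}$. Its value at the zero of $\Upsilon$ is
$$\lim_{a\downarrow0}\int\mathsf h(H,b)\,\det G\;a^{-n}\varphi(\Upsilon(b)/a)\,db.$$
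These integrals are bounded by $\sup|\mathsf h|$, so the limit commutes with expectation.

Write $b=\ell e$, so that $db=\ell^{n-1}d\ell\,de$. For fixed $e$, the vector $f=He$ and the matrix $HE$ are independent standard Gaussians. Moreover,
$$e'\Upsilon=f'y-\ell f'Mf-\Lambda\mathbf 1'e,\qquad E'\Upsilon=(HE)'v-\Lambda E'\mathbf 1.$$
In the limit, the first equation determines $\ell$ as a function of $(e,f)$, with Jacobian $1/(f'Mf)$. The second conditions the $\mathcal N(0,\tau^2I_{n-1})$ vector $(HE)'v$, and the resulting law of $H$ is $\mathbb Q$. The passage to the limit is valid because $f'Mf$ and $\tau$ are bounded away from zero on the support of $\mathsf h$. The identity of measures so obtained extends to Borel sets.

There are $2^n\binom pn$ signed supports, and the inactive columns are independent of $H$. The probability that the solution has size $n$, satisfies (B.3), and has a property $\mathcal B$ is thus at most
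$$2^n\binom pn\iint\{1-2\bar\Phi(t)\}^{p-n}\,\varphi(f)\,\frac{\ell^{n-1}\exp[-t^2\{n-(\mathbf 1'e)^2\}/2]}{(2\pi\tau^2)^{(n-1)/2}}\,\frac{\mathbb E_{\mathbb Q}[1_{\mathcal B}\det G]}{f'Mf}\,de\,df.\tag{B.4}$$
The integral runs over positive unit vectors $e$ and vectors $f$ satisfying (B.3).

*Step 3: the determinant.* Fischer's inequality and the spectrum of $M$ give
$$\frac{\det G}{f'Mf}\le\det(E'GE)\le C^d\det(E'H'HE).$$
Under $\mathbb Q$, the last matrix is $t^2E'\mathbf 1\mathbf 1'E$ plus a Wishart matrix of size $n-1$ with $m-1$ degrees of freedom.

Rotate $E'\mathbf 1$ onto a coordinate axis and expand the determinant. A Wishart determinant is a product of independent chi-squares, and $\|\chi_j^2\|_{L^2}\le j+1$. So the determinant has $L^2$ norm at most $(1+nt^2)\,m!/(m-n)!$. By Cauchy–Schwarz, the last factor in (B.4) is at most
$$\exp(T^{o(1)})\,\frac{m!}{(m-n)!}\,\mathbb Q(\mathcal B)^{1/2}.$$

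*Step 4: factorization.* From (B.1) and $\hat v'f=t\mathbf 1'e$, we get
$$\hat v'g=-\zeta,\qquad \|g\|^2=\|f\|^2-t^2(\mathbf 1'e)^2+\zeta^2,\qquad t\mathbf 1'z+\zeta^2=\frac{m\gamma}{1+\gamma}.$$
Consequently,
$$\varphi(f)(2\pi)^{-n/2}\exp[-t^2\{n-(\mathbf 1'e)^2\}/2]=\varphi(g)\exp\Big(\frac{m\gamma}{1+\gamma}\Big)\prod_j\varphi(t+z_j).$$
Now use $\ell/\tau=\zeta(1+\gamma)/m$, the bound $\det(I+\gamma M)\ge(1+\gamma)^{m-d}$, and Stirling's formula for $m!$. They bound (B.4) by
$$\exp(T^{o(1)})\iint\mathrm{Bin}\big(n;p,2\bar\Phi(t)\big)\,\mathrm{Poi}\Big(m-n;\frac m{1+\gamma}\Big)\,\mathbb Q(\mathcal B)^{1/2}\,\Theta\,de\,df.\tag{B.5}$$
Here Bin and Poi are the binomial and Poisson mass functions, and
$$\Theta=\zeta^{n-1}\prod_j\varphi_t(\zeta e_j)\cdot\varphi(g)\det(I+\gamma M).$$

*Step 5: integration.* Regard $(t,\gamma,\ell,\zeta)$ as free arguments of $\Theta$. On (B.3), the derivatives of $\log\Theta$ in these arguments are bounded by a power of $T$. Partition their range into cubes of side $T^{-C'}$, with $C'$ large.

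Within a cube, $\Theta$ changes by at most a factor of two if $(t,\gamma,\ell)$ is frozen at a corner and $\zeta$ is averaged over its edge. After this replacement, change variables to $z=\zeta e$ and $g=(I+\gamma M)f-\gamma y/\ell$. The measure becomes $T^{C'}$ times the law of independent coordinates $z_j$ with density $\varphi_t$ and an independent standard Gaussian vector $g$. The replacement moves $(t,z,g)$ by an arbitrarily small power of $T$.

There are polynomially many cubes, so $\iint\Theta\le T^{O(1)}$. The law $\varphi_t$ is stochastically smaller than that of an absolute standard normal. By Bernstein's inequality, the integral of $\Theta$ over the set where (b) or (c) fails with tolerance $T^\eta$ is at most $\exp(-T^{\eta'})$, for some $\eta'>0$.

If (a) fails with tolerance $T^\eta$, the binomial or the Poisson factor in (B.5) obeys a bound of the same kind. For the claim $t\prec1$, use $\mathrm{Bin}(n;p,2\bar\Phi(t))\le2p\bar\Phi(t)$. In (d), the factor $\mathbb Q(\mathcal B)^{1/2}$ obeys such a bound. Each bound absorbs $\exp(T^{o(1)})$ and the sums over $n$, splits and grid points. ∎

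**Lemma 3.** *(a) The Lasso selects $\mathcal S\cup\mathcal A$. We have $n=0$ exactly when $\Lambda\ge\|Z'y\|_\infty$, and $\|Z'y\|_\infty\sim\sigma\sqrt{2\omega|J|\log N}$.*

*(b) If $n\ge1$, then $\gamma,\ell\prec1$, $\ v_0\approx y/(1+\gamma\omega)$, and $\|v_1\|/\tau\sim\zeta/\sqrt m=o(1)$. Moreover,*
$$\lambda\sim\frac{t\sigma\sqrt{\omega/|J|}}{1+\gamma\omega},\qquad t^2\ge(2-o(1))\log\frac{N}{n\vee T^{\eta_0}}.$$

*(c) If $n\ge T^{\eta_0}$, then $t^2\sim2\log(N/n)$, $\ \mathbf 1'z\sim n/t$ and $\zeta^2\sim2n/t^2$.*

*(d) $\delta=\delta_{|J|,\omega}(\lambda)+o(1)$.*

*Proof.* The claims about $t$ follow from Lemma 2(a) and the normal tail estimate. In particular, $t\to\infty$. The first two moments of $\varphi_t$ are asymptotic to $1/t$ and $2/t^2$. Lemma 2(b) therefore gives (c), and it gives $\zeta^2=o(m)$ for all $n\ge1$.

If $\gamma\ge2$, then $n\ge m/2$, and
$$\frac T\Lambda\ge\|b\|_1=\frac{(1+\gamma)\tau}{m}\mathbf 1'z\ge\frac{c(1+\gamma)\Lambda}{t^2}.$$
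Since $\Lambda^2\ge cT$, we get $\gamma\prec1$. Then (B.1) gives $\ell\prec1$.

The definitions imply $v=(I+\gamma M)^{-1}(y-\ell Mg)$. Lemmas 1(a) and 2(c) give the claim for $v_0$. Also $\|v_1\|/\tau=\zeta\|g_1\|/m$. Hence $\tau\sim\|y\|/(1+\gamma\omega)$, and $\Lambda=t\tau$ completes (b).

For $n\ge1$, we have $Z_0b=\gamma v_0+\ell g_0\approx\gamma y/(1+\gamma\omega)$. By (S.1) and Lemma 1(b),
$$\hat\beta_{\mathcal S}=\frac{1+\gamma}{1+\gamma\omega}\beta_{\mathcal S}+O_\prec(T^{-1/2}).$$
This also holds for $n=0$, with $\gamma=0$. By Condition 1(c), the signs are those of $\beta_{\mathcal S}$. Thus $(\hat\beta_{\mathcal S},b)$ solves the original Lasso.

The Lasso solution is almost surely unique when the design has a joint density (Tibshirani, 2013). This applies conditionally on $X$, in coordinates of the range of $D_JP$. The rest of (a) follows from the optimality conditions at zero, the size of a Gaussian maximum, and $\|Z'(y-\bar y)\|_\infty\prec1$.

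For (d), suppose first that $\delta\ge\delta_0$. Then $t^2\sim2L$, and (b) with $\delta=\gamma/(1+\gamma)+o(1)$ gives the claim. If $\delta<\delta_0$, the lower bounds on $\lambda$ from (a) and (b) give $\delta_{|J|,\omega}(\lambda)\le\delta_0+o(1)$. Let $\delta_0\downarrow0$. ∎

**Lemma 4.** *(a) If $1\le n\le T^{\eta_0}$, then $\|\tilde b\|^2\prec n/T$ and $H_0\tilde b\prec n/\sqrt T$.*

*(b) If $T^{\eta_0}\le n\le\delta_1|J|$, there is $q\asymp\delta\log(N/n)$ such that, with $\rho=\omega q/(1+\omega q)$,*
$$H_0\tilde b=\frac\rho\omega y+O_\prec(\sqrt{n/T}),\qquad \|\tilde b\|^2\asymp\frac q{(1+q)^2}.$$

*(c) If in addition $\delta\ge\delta_0$, then*
$$q\sim\frac{2L\delta}{(1-\delta)^3},\qquad \|\tilde b\|^2\sim\frac{\sigma^2(1+\delta)}{2\omega\delta L}.$$

*Proof.* Every column of $Z_0$ has norm $O_\prec(1)$, so $H_0\prec\sqrt n$. The entries of $Z_1'Z_1-(m-d)I$ are uniformly $O_\prec(\sqrt T)$. In case (a), this gives $G\succeq(m/2)I$. Since $H'\bar y\prec\sqrt{nT}$, part (a) follows.

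For (b) and (c), we use representation (B.2). Each Gaussian estimate below fails with $\mathbb Q$-probability at most $\exp(-T^\eta)$ for some $\eta>0$, so Lemma 2(d) transfers it to $H$. In particular, the singular values of an $i\times j$ standard Gaussian matrix, $i\ge j$, lie within $\sqrt i\pm(\sqrt j+a)$ with probability at least $1-2\exp(-a^2/2)$ (Davidson and Szarek, 2001).

*Step 1: the selected columns.* Let $\hat y=v_0/\|v_0\|$. By Lemma 3(b), $\|y\|\hat y\approx y$. Write $H_0=\hat ya'+H_\dagger$, with $a=H'\hat y$.

The columns of $H_\dagger$ lie in $\mathcal E_0\cap\hat y^\perp$, which is orthogonal to $v$. Under $\mathbb Q$, the matrix $H_\dagger$ is therefore independent of $(a,H_1)$. As $g_0\prec1$, any specified vector-valued function $h$ of $(a,H_1)$ satisfies
$$H_\dagger h\prec\|h\|.\tag{B.6}$$

Put $\hat g=g_1/\|g_1\|$. Since $v_1=-\ell f_1$ and $g_1=(1+\gamma)f_1$, we can write
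$$\hat v=\cos\psi\,\hat y-\sin\psi\,\hat g,\qquad \sin\psi\sim\zeta/\sqrt m\sim\sqrt{2\delta}/t.$$
Let $v_\perp=\sin\psi\,\hat y+\cos\psi\,\hat g$. Then $v_\perp'g\sim\sqrt m$, and (B.2) gives
$$\hat ya'+H_1=t\hat v\mathbf 1'+H_*,\qquad H_*=(v_\perp'g)\,v_\perp e'+\Gamma_*E'.\tag{B.7}$$
Here $\Gamma_*$ is standard Gaussian on the $(m-d)$-dimensional space $(\mathrm{span}(\hat y)\oplus\mathcal E_1)\cap v^\perp$. In particular, $\|H_*\|=O(\sqrt m)$, and
$$\|H_1\|\le t\sqrt n\sin\psi+\|H_*\|=O(\sqrt m).$$

In the bases $(\hat g,\mathcal E_1\cap\hat g^\perp)$ and $(e,E)$, the matrix $H_1$ is block triangular. One diagonal block is $\|g_1\|/(1+\gamma)\asymp\sqrt m$, since $\delta\le\delta_1$ implies $\gamma=O(1)$. The other is an $(m-d-1)\times(n-1)$ standard Gaussian matrix. Thus all eigenvalues of $H_1'H_1$ are of order $m$.

Put $W=H_*'H_*$ and $\tilde z=e\sin\psi/(v_\perp'g)=(1+o(1))z/m$. Then
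$$\hat y=\cos\psi\,\hat v+H_*\tilde z,\qquad a=t\cos\psi\,\mathbf 1+W\tilde z.\tag{B.8}$$
As $\|W\tilde z\|=O(\sqrt n/t)$, we have $\|a\|^2\sim nt^2$. Define $q=a'(H_1'H_1)^{-1}a$. It follows that $q\asymp\delta\log(N/n)$.

*Step 2: the refit.* Let
$$b^\circ=\frac{\|y\|}{1+\omega q}(H_1'H_1)^{-1}a.$$
Then $\|b^\circ\|^2\asymp q/(1+q)^2$ and $a'b^\circ=\rho\|y\|/\omega$. Since $q\prec n/T$, (B.6) gives $H_0b^\circ=\rho y/\omega+O_\prec(\sqrt{n/T})$. Furthermore,
$$H'\bar y-Gb^\circ=H_0'\{\bar y-MH_0b^\circ-(1-\rho)\|y\|\hat y\}\prec\sqrt n,$$
because $My\approx\omega y$. As $G\succeq H_1'H_1\succeq cmI$, we get $\tilde b-b^\circ\prec\sqrt n/T$. This proves (b), and it shows that $\|\tilde b\|\sim\|b^\circ\|$.

*Step 3: the constants.* Replace $v_\perp'g$ in (B.7) by an independent $\chi_{m-d}$ variable. This changes $W$ by $o(m)$ in norm and makes it Wishart with $m'=m-d$ degrees of freedom.

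For such a Wishart matrix and a fixed unit vector $h$, regressing one Gaussian column on the others gives
$$\frac1{h'W^{-1}h}\overset d=\chi^2_{m'-n+1},\qquad \frac{h'W^{-2}h}{(h'W^{-1}h)^2}\overset d=1+\frac{\chi^2_{n-1}}{\chi^2_{m'-n+2}}.$$
Chi-square concentration and polarization yield
$$\mathbf 1'W^{-1}\mathbf 1\sim\frac n{m-n},\qquad \mathbf 1'W^{-2}\mathbf 1\sim\frac{nm}{(m-n)^3},\qquad z'W^{-1}\mathbf 1\sim\frac{\mathbf 1'z}{m-n}.\tag{B.9}$$
The last relation uses $\mathbf 1'z\asymp\sqrt n\|z\|$.

By (B.7) and (B.8), the function $\|\hat y-(\hat ya'+H_1)h\|^2$ has the two forms
$$(1-a'h)^2+\|H_1h\|^2=(\cos\psi-t\mathbf 1'h)^2+\|H_*(h-\tilde z)\|^2.$$
Put $\alpha_*=\cos\psi-t\mathbf 1'\tilde z=1-\delta+o(1)$ and $q_*=t^2\mathbf 1'W^{-1}\mathbf 1$. Equating the minimum values and the minimizers of the two forms gives
$$\frac1{1+q}=\frac{\alpha_*^2}{1+q_*},\qquad h_*:=\frac{(H_1'H_1)^{-1}a}{1+q}=\tilde z+\frac{\alpha_*t}{1+q_*}W^{-1}\mathbf 1.$$
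Since $q_*\sim2L\delta/(1-\delta)$, the first identity proves the formula for $q$. By (B.9) and Lemma 3(c), the second gives
$$nt^2\|h_*\|^2=2\delta^2+2\delta(1-\delta)+(1-\delta)+o(1)=1+\delta+o(1).$$
Finally, $\|b^\circ\|\sim\|y\|\|h_*\|/\omega$ and $\|y\|^2\sim\sigma^2\omega|J|$. This proves (c). ∎

**Lemma 5.** *If $n\le T^{\eta_0}$, then $\Delta\prec n/T$. If $T^{\eta_0}\le n\le\delta_1|J|$, then*
$$\Delta=\Psi(\rho)+(1+o(1))\|\tilde b\|^2,$$
*where*
$$\Psi(\rho)=\begin{cases}\sigma^2\{(1-\kappa\rho/\omega)^2-1\}&\text{(pooled)},\\ -\sigma^2(\kappa/\omega)(2\rho-\rho^2)&\text{(nested)},\\ (1-\sigma^2)(\kappa\rho/\omega)^2&\text{(separate)}.\end{cases}$$

*Proof.* The validation residual has components in $\mathcal E_0$ and $\mathcal E_2$ only. Its squared norm is
$$\|D_{J^c}(I-VV^+)(\iota-PH_0\tilde b)\|^2+\|H_2\tilde b\|^2.$$
The matrix $Z_2$ is independent of the selected set, its signs and $\tilde b$. The second term is therefore $|J^c|\,\|\tilde b\|^2\{1+O_\prec(T^{-1/2})\}$. Lemmas 1(a) and 4(a) now give the first claim.

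For the second claim, substitute Lemma 4(b) in the first term and subtract its value at $\tilde b=0$. Expand the square, using Lemma 1(c) and the moments in its proof. The entries of $U_{\mathcal S}\beta_{\mathcal S}$ have second moment $1-\sigma^2$. Since $\rho$ and $\|\tilde b\|^2$ are $O_\prec(n/T)$, the result is
$$\Delta=\Psi(\rho)+\|\tilde b\|^2+O_\prec(\sqrt n/T).$$
By Lemma 4(b), $\|\tilde b\|^2\ge nT^{-1-o(1)}$. As $n\ge T^{\eta_0}$, the remainder is $o(\|\tilde b\|^2)$. ∎
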